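\documentclass[10pt]{article}
\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=*}

\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Gap}{Gap}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Whittle's conjecture for monotone restless bandits:\\
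threshold-indexability, frontier curvature,\\
and heterogeneous birth--death projects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whittle conjectured that his index policy for restless bandits is
asymptotically optimal, under the long-run average criterion, whenever the
projects are indexable. The conjecture is false in general, and the general
theorems that recover it assume discrete states and global attraction in a
nonlinear mean-field system. This paper proves the conjecture for identical
threshold-indexable projects on a compact real state space whose transition
kernels are stochastically monotone. No attractor, contraction, or aperiodicity
hypothesis is made, and exceptional states with vanishing marginal resource are
allowed. With deterministic dynamics the index policy is exactly optimal for
every number $N$ of projects and every budget. Under regularity conditions, the
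gap to Whittle's relaxation is governed by the second difference of the
single-project resource--reward frontier. That difference bounds the gap from
above at scale $\sqrt{\log N/N}$ and, for noisy projects and every policy, from
below at scale $1/\sqrt N$. The conjecture and the upper bound are also proved
for fully heterogeneous threshold-indexable birth--death projects in which
activation pushes the state down, including Whittle's Ehrenfest projects.
\end{abstract}

\section{Introduction}

\subsection{Indexability and Whittle's conjecture}

In a restless bandit problem, $M$ out of $N$ Markovian projects are activated
at each time. Whittle \cite{whit88} relaxed this constraint to hold on average,
which yields an upper bound on the reward and, for indexable projects, a
priority index. He conjectured that activating the projects of highest index
attains the bound, per project, as $N\to\infty$ with $M/N$ fixed. This
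conjecture is a main reason for proving indexability.

Weber and Weiss \cite{ww90} disproved it. They also showed that it holds if the
mean-field dynamics of the index policy have a globally attracting equilibrium.
Verloop \cite{verloop16} extended that theorem to several project classes.
Gast, Gaujal and Yan \cite{ggy23} obtained an exponential rate under uniform
global attraction and a nonsingularity condition.

The attractor hypothesis concerns a nonlinear system whose dimension is the
number of project states, and it is usually checked numerically. It holds for
identical continuous-time projects with at most three states \cite{ww91}, and
it has been analyzed in particular queueing and channel models
\cite{verloop16,oes16}. A recent line of work avoids it by replacing the index
policy with other policies \cite{hong23,ga24,zhw25,ng25}.

\subsection{Real-state projects and threshold-indexability}

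For projects with a real state, the partial conservation law (PCL) theory of
Ni\~no-Mora verifies \emph{threshold-indexability}: the Whittle index exists
and is nondecreasing in the state. The discounted theory is in \cite{nm20}. The
average-criterion theory is in \cite{nm26}, which also identifies
\emph{exceptional states}, where the marginal resource metric vanishes.

These results concern one project and give no guarantee for the index policy.
The theorems cited above do not supply one, since they assume discrete states.
Dance and Silander \cite{ds19} point out this gap for Kalman-filter projects.

The three models studied in \cite{nm26} share a further property: under either
action, a higher state leads to a stochastically higher next state. This paper
shows that, for projects with this property, threshold-indexability suffices
for Whittle's conjecture.

\subsection{An order-barrier route}

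Let $R(\alpha)$ be the relaxation bound per project at budget $\alpha=M/N$, and
let $\Gap(N,M)$ be the shortfall of the index policy from the worst initial
state. For identical monotone threshold-indexable projects,
Theorem~\ref{the:main} gives $\max_M\Gap(N,M)\to0$, and $\Gap(N,M)=0$ if the
dynamics are deterministic. Theorem~\ref{the:curv} measures the gap through
\[
C_\alpha(\delta)\triangleq2R(\alpha)-R(\alpha-\delta)-R(\alpha+\delta).
\]
Under its hypotheses, for fixed $\alpha$, any fixed $k$, and large $N$,
\[
\tfrac12\,C_\alpha\bigl(c_1/\sqrt N\bigr)\le\Gap(N,M)\le
c_2\,C_\alpha\bigl(c_3\sqrt{\log N/N}\bigr)+O(N^{-k}).
\]
The lower bound holds for every policy.

The proof makes no attempt to track the mean-field trajectory, which may
amplify errors. It encloses the random population between two deterministic
barriers, obtained by moving a mass $\eps$ to an end of the state space in each
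period. Each barrier is monotone in time and so becomes nearly stationary. By
threshold-indexability, it acts optimally at the price equal to the index of
its own threshold. Duality then forces it to be nearly optimal for the
relaxation.

\subsection{Heterogeneous extension}

For identical projects, only the ordering of states by the index matters. The
index values matter when projects differ. Theorem~\ref{the:het} proves the
conjecture, with the same type of upper bound, for threshold-indexable
birth--death projects in which activation slows births and speeds deaths. All
$N$ projects may be different.

Index policies for birth--death projects are developed in \cite{lav16}. The
guarantees for fully heterogeneous systems in \cite{zhw25,ng25} cover more
general dynamics, but concern other policies. To our knowledge, no guarantee of
this kind was available for Whittle's policy.

\subsection{Applications and scope}

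We apply the results to the three models of \cite{nm26}, to a family of noisy
real-state projects, and to the Ehrenfest projects of \cite{whit88}.

Monotonicity cannot simply be dropped. Any finite indexable project becomes
threshold-indexable when its states are listed by index, including the
counterexamples in \cite{ww90,ggy23}. Nor can the two main settings be merged:
Section~\ref{ss:counter} gives two classes of monotone projects for which the
conjecture fails. Our upper and lower bounds differ by a factor $\sqrt{\log N}$
in the scale, and both measure the distance to the relaxation bound.

\subsection{Related tools and paper organization}

Enclosing the orbits of an order-preserving system between two extremal orbits
is classical \cite{hp92,smith95}; see \cite{ks26} for a recent treatment that
includes nonlinear Markov operators. Expressing a performance gap through
Lagrangian Bellman losses is also standard. The contribution here is to combine
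perturbed extremal orbits with threshold-indexability, which bounds the gap
without any estimate of the stability of an equilibrium.

We use Hoeffding's inequality \cite{hoeff63}: the average of $N$ independent
indicators exceeds its mean by $\eps$ or more with probability at most
$e^{-2N\eps^2}$.

Section~\ref{s:frame} sets up the model. Section~\ref{s:barrier} proves
asymptotic optimality, and Section~\ref{s:curv} the curvature bounds.
Section~\ref{s:het} treats heterogeneous projects. Section~\ref{s:ex} contains
the examples.

\section{Multiproject framework}
\label{s:frame}

\subsection{Projects, price problems, and threshold-indexability}

The state space $\X\subset\mathbb R$ is compact, with least point $\ell$ and
greatest point $u>\ell$. Intervals and finite sets are both allowed. Action
$a\in\{0,1\}$ in state $x$ earns $r(x,a)$, consumes $a$ units of resource, and
draws the next state from $\kappa^a_x$. The rewards are continuous in $x$, and
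the kernels are weakly continuous.

Write $\mu(f)\triangleq\int f\,d\mu$, $(\K^af)(x)\triangleq\kappa_x^a(f)$,
$\osc f\triangleq\sup f-\inf f$, and $y^\pm\triangleq\max\{\pm y,0\}$. The
stochastic order $\mu\preceq\nu$ means that
$\mu((x,\infty))\le\nu((x,\infty))$ for every $x$.

\begin{assumption}[Average optimality and threshold-indexability]
\label{ass:index}\leavevmode
\begin{enumerate}
\item For each price $\lambda\in\mathbb R$, there are a gain $\rho_\lambda$ and
a continuous bias $h_\lambda$ with
\begin{equation}
\label{eq:acoe}
\rho_\lambda+h_\lambda(x)=\max_{a\in\{0,1\}}
\bigl\{r(x,a)-\lambda a+(\K^ah_\lambda)(x)\bigr\},\qquad x\in\X.
\end{equation}
\item Let $v_\lambda(x)$ be the term in braces for $a=1$ minus that for $a=0$.
There is a nondecreasing function $m\colon\X\to\mathbb R$, the Whittle index,
with $\sgn v_\lambda(x)=\sgn(m(x)-\lambda)$ for all $x$ and $\lambda$.
\item For $\lambda\in\Lambda\triangleq[m(\ell),m(u)]$, we have
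$|h_\lambda(x)-h_\lambda(y)|\le w(|x-y|)$, where $w$ is concave and
nondecreasing and $w(0)=w(0+)=0$.
\end{enumerate}
\end{assumption}

Item (ii) is threshold-indexability in the sign form of \cite{nm26}. Item (iii)
is the equicontinuity used there to obtain \eqref{eq:acoe}. Put
$H\triangleq w(u-\ell)$, so that $\osc h_\lambda\le H$ on $\Lambda$. We say that
the \emph{biases are Lipschitz} if $w$ is linear.

\begin{assumption}[Monotone kernels]
\label{ass:mono}
For $a\in\{0,1\}$ and $x\le y$, we have $\kappa_x^a\preceq\kappa_y^a$.
\end{assumption}

No ordering between $\kappa^0$ and $\kappa^1$ is required. Unless stated
otherwise, both assumptions are in force through Section~\ref{s:curv}.

\subsection{The index policy and the relaxation bound}

Consider $N$ copies of the project, with states $X_{i,t}$ and actions
$A_{i,t}$. Their transitions are independent given the history and the actions.
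A feasible policy is nonanticipative and activates exactly $M$ projects in each
period, where $0<M<N$. Set $\alpha\triangleq M/N$ and
\[
J_n\triangleq\frac1{nN}\sum_{t<n}\sum_{i=1}^N\E\,r(X_{i,t},A_{i,t}).
\]
The \emph{index policy} activates $M$ projects of highest index, breaking ties
in favor of higher states. Thus it activates $M$ projects of highest state.

Define the dual function and the \emph{resource--reward frontier} by
\[
L_\alpha(\lambda)\triangleq\rho_\lambda+\lambda\alpha,\qquad
R(\alpha)\triangleq\inf_{\lambda\in\mathbb R}L_\alpha(\lambda),
\qquad 0\le\alpha\le1.
\]
Iterating \eqref{eq:acoe} shows that $n\rho_\lambda$ is within $\osc h_\lambda$
of the optimal $n$-period net reward. Hence $\rho_\lambda$ is convex in
$\lambda$. For $\lambda\le m(\ell)$ activation is optimal everywhere, so
$\rho_\lambda+\lambda$ is constant there. Likewise $\rho_\lambda$ is constant
for $\lambda\ge m(u)$.

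The infimum is therefore attained in $\Lambda$. We call a minimizer
$\lambda^*\in\Lambda$ a \emph{clearing price} for $\alpha$. The frontier is
concave with slopes in $\Lambda$. Thus, with $|\Lambda|$ the length of
$\Lambda$,
\[
0\le C_\alpha(\delta)\le|\Lambda|\,\delta,
\qquad0\le\delta\le\min\{\alpha,1-\alpha\}.
\]
For such $\delta$, the definition of $R$ gives
\begin{equation}
\label{eq:legendre}
\sup_{\lambda}\bigl\{L_\alpha(\lambda^*)-L_\alpha(\lambda)
\pm\delta(\lambda-\lambda^*)\bigr\}
=R(\alpha)\mp\delta\lambda^*-R(\alpha\mp\delta).
\end{equation}
The two quantities in \eqref{eq:legendre} are nonnegative and sum to
$C_\alpha(\delta)$.

\begin{definition}[Gap]
$\Gap(N,M)\triangleq R(\alpha)-\inf\liminf_{n\to\infty}J_n$, where $J_n$ is
evaluated under the index policy and the infimum is over initial states.
\end{definition}

\subsection{The loss metric}

The \emph{loss metric} at price $\lambda$ is
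\begin{equation}
\label{eq:loss}
D_\lambda(x,a)\triangleq
\rho_\lambda+h_\lambda(x)-r(x,a)+\lambda a-(\K^ah_\lambda)(x).
\end{equation}
By \eqref{eq:acoe}, $D_\lambda(x,0)=v_\lambda(x)^+$ and
$D_\lambda(x,1)=v_\lambda(x)^-$. Summing \eqref{eq:loss} along a trajectory
makes the bias terms telescope. For every feasible policy,
\begin{equation}
\label{eq:telescope}
\Bigl|L_\alpha(\lambda)-J_n-\frac1{nN}\sum_{t<n}\sum_i
\E\,D_\lambda(X_{i,t},A_{i,t})\Bigr|\le\frac{\osc h_\lambda}{n}.
\end{equation}
In particular $\limsup_nJ_n\le R(\alpha)$, so $\Gap(N,M)$ bounds the
suboptimality of the index policy.

\begin{remark}[Reflection]
\label{re:reflect}
Replace $(x,a,\lambda,M)$ by $(-x,1-a,-\lambda,N-M)$. The new project has gain
$\rho_\lambda+\lambda$ at price $-\lambda$, and its index is $x\mapsto-m(-x)$.
The assumptions, the index policy, the dual values, and the losses are
preserved. Passive and active losses are interchanged. It therefore suffices to
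estimate passive losses.
\end{remark}

\subsection{Regular prices and exceptional states}

The function $v_\lambda$ changes sign only once, but it need not be monotone;
see \cite{ds19} for an example. We use the following substitute for
monotonicity.

\begin{definition}[Regular price]
The price $\lambda$ is \emph{regular} if there are constants $0<g_0\le g_1$
with
\begin{equation}
\label{eq:regular}
g_0|m(x)-\lambda|\le|v_\lambda(x)|\le g_1|m(x)-\lambda|,\qquad x\in\X.
\end{equation}
In that case we put $\Gamma\triangleq g_1/g_0$.
\end{definition}

\begin{remark}
\label{re:regular}
If $\X$ is finite, every price is regular. On an interval, suppose that the PCL
conditions of \cite{nm26} hold, that $m(z)=\lambda$, and that $h_\lambda$ is
the bias of the $z$-threshold policy. Identity (PCLI3b) of that paper reads
$v_\lambda(x)=\int_z^xg_x(y)\,dm(y)$, where $g_x(y)$ is the marginal resource
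metric. So $\lambda$ is regular if $g_x(y)$ is bounded above and away from zero
for $x,y$ near the set $\{m=\lambda\}$. Away from that set, \eqref{eq:regular}
follows from continuity and compactness. At an exceptional state, where
$g_z(z)=0$, this argument does not apply.
\end{remark}

\begin{lemma}[Comparison of losses]
\label{lem:omega}
For each $\lambda$, there is a concave nondecreasing function $\omega$ on
$[0,\infty)$, with $\omega(0)=\omega(0+)=0$, such that
\[
v_\lambda(y)^+\le\omega\bigl(v_\lambda(x)^+\bigr),\qquad
v_\lambda(x)^-\le\omega\bigl(v_\lambda(y)^-\bigr),\qquad y\le x.
\]
If $\lambda$ is regular, one may take $\omega(s)=\Gamma s$.
\end{lemma}

\begin{proof}
If $y\le x$ and $v_\lambda(y)>0$, then $m(x)\ge m(y)>\lambda$, so
$v_\lambda(x)>0$. Fix $\eta>0$. By continuity, $v_\lambda(x)$ is bounded away
from zero on the compact set of pairs with $y\le x$ and $v_\lambda(y)\ge\eta$.
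Hence $v_\lambda(y)^+\le\eta+c_\eta v_\lambda(x)^+$ for all $y\le x$, with some
$c_\eta\ge0$. After enlarging $c_\eta$, the analogous inequality holds for the
negative parts. Take $\omega(s)=\inf_{\eta>0}(\eta+c_\eta s)$. The last claim
follows from \eqref{eq:regular} and the monotonicity of $m$.
\end{proof}

\section{Order barriers and the asymptotic optimality theorem}
\label{s:barrier}

\subsection{The population map and its barrier}

For a probability measure $\mu$ on $\X$, define its quantile function by
\[
q_\mu(s)\triangleq\min\{x\in\X:\mu([\ell,x])\ge s\},\qquad0<s<1,
\]
and put $q_\mu(s)\triangleq u$ for $s\ge1$. Recall that $\mu\preceq\nu$ if and
only if $q_\mu\le q_\nu$. Let $a(s)\triangleq\mathbf 1_{\{s>1-\alpha\}}$. The
\emph{population map} and the population reward are
\[
\Phi\mu\triangleq\int_0^1\kappa^{a(s)}_{q_\mu(s)}\,ds,\qquad
r(\mu)\triangleq\int_0^1r(q_\mu(s),a(s))\,ds.
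\]
The passive and active population losses are
\[
D^0_\lambda(\mu)\triangleq\int_0^{1-\alpha}v_\lambda(q_\mu(s))^+\,ds,\qquad
D^1_\lambda(\mu)\triangleq\int_{1-\alpha}^1v_\lambda(q_\mu(s))^-\,ds.
\]
Integrating \eqref{eq:loss} gives
\begin{equation}
\label{eq:popid}
r(\mu)+D^0_\lambda(\mu)+D^1_\lambda(\mu)
=L_\alpha(\lambda)+(\mu-\Phi\mu)(h_\lambda).
\end{equation}

Let $\hat\mu_t$ be the empirical distribution of the $N$ states under the index
policy. Then $r(\hat\mu_t)$ and
$D^0_\lambda(\hat\mu_t)+D^1_\lambda(\hat\mu_t)$ are the reward and the loss per
project in period $t$. Given the history and the current actions, the next
states are independent, and the average of their laws is $\Phi\hat\mu_t$.

The action $a(s)$ depends on the rank $s$ alone. By Assumption~\ref{ass:mono},
$\Phi$ therefore preserves the order $\preceq$. This holds even when a single
project under a fixed threshold policy is not monotone.

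For $0\le\eps<1$, let $S_\eps\nu$ be the law of $q_\nu(\xi+\eps)$, where $\xi$
is uniform on $(0,1)$. This operation moves the lowest mass $\eps$ of $\nu$ to
the point $u$. It preserves $\preceq$ and satisfies
\begin{equation}
\label{eq:shift}
(S_\eps\nu)((x,\infty))=\min\{1,\nu((x,\infty))+\eps\}\quad(x<u),\qquad
|(S_\eps\nu-\nu)(f)|\le\eps\osc f.
\end{equation}
Define the \emph{upper barrier} by
\[
\mu_0\triangleq\delta_u,\qquad\mu_{k+1}\triangleq S_\eps\Phi\mu_k.
\]
Since $\mu_1\preceq\mu_0$, induction gives $\mu_{k+1}\preceq\mu_k$ for all $k$.

\begin{lemma}[Domination by the barrier]
\label{lem:dom}
For $\eps>0$, $t\ge k$, and every initial state,
\[
\Pp(\hat\mu_t\not\preceq\mu_k)\le kNe^{-2N\eps^2}.
\]
If the kernels are deterministic, then $\hat\mu_t\preceq\mu_k$ holds surely,
even for $\eps=0$.
\end{lemma}

\begin{proof}
Condition on the history and actions through a period $n$, and put
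$\nu=\Phi\hat\mu_n$. For $j=1,\dots,N$, let $I_j$ be the union of the
half-lines $(x,\infty)$ with $\nu((x,\infty))<j/N-\eps$. If $I_j$ is nonempty,
continuity from below gives $\nu(I_j)\le j/N-\eps$.

Suppose that $\hat\mu_{n+1}\not\preceq S_\eps\nu$. By \eqref{eq:shift}, there
are $x$ and $j$ with $\hat\mu_{n+1}((x,\infty))=j/N>\nu((x,\infty))+\eps$. Then
$(x,\infty)\subseteq I_j$, so $\hat\mu_{n+1}(I_j)\ge\nu(I_j)+\eps$. By
Hoeffding's inequality and a union bound over $j$, this has probability at most
$Ne^{-2N\eps^2}$.

Now $\hat\mu_{t-k}\preceq\mu_0$. If
$\hat\mu_{n+1}\preceq S_\eps\Phi\hat\mu_n$ for $t-k\le n<t$, order preservation
gives $\hat\mu_t\preceq\mu_k$. A union bound over these $k$ periods proves the
first claim. For deterministic kernels, $\hat\mu_{n+1}=\Phi\hat\mu_n$.
\end{proof}

\subsection{Near-optimality of the barrier}

For an integer $T\ge1$ and a reference price $\lambda^\circ\in\Lambda$, put
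\[
\eta_T\triangleq w\Bigl(\frac{u-\ell}{T}\Bigr),\qquad
B^\pm\triangleq\sup_{\lambda\in\Lambda:\ \pm(\lambda-\lambda^\circ)\ge0}
\bigl\{L_\alpha(\lambda^\circ)-L_\alpha(\lambda)
+\eps\osc(h_{\lambda^\circ}-h_\lambda)\bigr\}\ge0.
\]
The next lemma is the central use of threshold-indexability.

\begin{lemma}[A nearly stationary barrier is nearly optimal]
\label{lem:near}
There is $k<T$ such that
\[
\textup{(a)}\quad r(\mu_k)\ge R(\alpha)-H\eps-\eta_T,\qquad\qquad
\textup{(b)}\quad D^0_{\lambda^\circ}(\mu_k)\le B^++2\eta_T.
\]
\end{lemma}

\begin{proof}
The functions $q_{\mu_k}-q_{\mu_{k+1}}$ are nonnegative, and their integrals
over $(0,1)$ sum to at most $u-\ell$. Choose $k<T$ for which the integral is at
most $(u-\ell)/T$, and write $\mu=\mu_k$. Jensen's inequality for $w$ gives
$|(\mu_k-\mu_{k+1})(h_\lambda)|\le\eta_T$ for every $\lambda\in\Lambda$. Since
\[
\mu-\Phi\mu=(\mu_k-\mu_{k+1})+(S_\eps\Phi\mu-\Phi\mu),
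\]
it follows from \eqref{eq:shift} that
\begin{equation}
\label{eq:resid}
|(\mu-\Phi\mu)(h_\lambda)|\le\eta_T+H\eps,\qquad
|(\mu-\Phi\mu)(h_{\lambda^\circ}-h_\lambda)|
\le2\eta_T+\eps\osc(h_{\lambda^\circ}-h_\lambda).
\end{equation}

Now take $z=q_\mu(1-\alpha)$ and $\lambda=m(z)$. Passive ranks have states at
most $z$, where $v_\lambda\le0$. Active ranks have states at least $z$, where
$v_\lambda\ge0$. Hence $D^0_\lambda(\mu)=D^1_\lambda(\mu)=0$. Part (a) follows
from \eqref{eq:popid}, \eqref{eq:resid}, and $L_\alpha(\lambda)\ge R(\alpha)$.

If $\lambda\le\lambda^\circ$, every passive rank has index at most
$\lambda^\circ$, so $D^0_{\lambda^\circ}(\mu)=0$. Otherwise, subtract
\eqref{eq:popid} at $\lambda$ from \eqref{eq:popid} at $\lambda^\circ$ to get
\[
D^0_{\lambda^\circ}(\mu)+D^1_{\lambda^\circ}(\mu)
=L_\alpha(\lambda^\circ)-L_\alpha(\lambda)
+(\mu-\Phi\mu)(h_{\lambda^\circ}-h_\lambda)\le B^++2\eta_T.
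\]
This proves (b).
\end{proof}

\begin{proposition}[Finite-population estimate]
\label{pro:key}
Let $\omega$ be given by Lemma~\ref{lem:omega} at $\lambda^\circ$, and let
$V=\max_x|v_{\lambda^\circ}(x)|$. For $0<\eps<1$ and every integer $T\ge1$,
\begin{equation}
\label{eq:key}
\Gap(N,M)\le\omega\bigl(B^++B^-+4\eta_T\bigr)+VTNe^{-2N\eps^2}.
\end{equation}
For deterministic kernels, this holds with $\eps=0$ and without the last term.
\end{proposition}

\begin{proof}
Take $k$ from Lemma~\ref{lem:near}, and let $t\ge T$. On the event
$\hat\mu_t\preceq\mu_k$, Lemma~\ref{lem:omega} and Jensen's inequality give
\[
D^0_{\lambda^\circ}(\hat\mu_t)
\le\int_0^{1-\alpha}\omega\bigl(v_{\lambda^\circ}(q_{\mu_k}(s))^+\bigr)\,ds
\le(1-\alpha)\,\omega\Bigl(\frac{B^++2\eta_T}{1-\alpha}\Bigr).
\]
Off that event, $D^0_{\lambda^\circ}(\hat\mu_t)\le(1-\alpha)V$. By
Lemma~\ref{lem:dom},
\[
\E D^0_{\lambda^\circ}(\hat\mu_t)\le(1-\alpha)
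\Bigl[\omega\Bigl(\frac{B^++2\eta_T}{1-\alpha}\Bigr)+VTNe^{-2N\eps^2}\Bigr].
\]
By reflection, the same bound holds for $\E D^1_{\lambda^\circ}(\hat\mu_t)$,
with $\alpha$ and $B^-$ in place of $1-\alpha$ and $B^+$.

Add the two bounds and use the concavity of $\omega$. The expected loss in each
period $t\ge T$ is then at most the right side of \eqref{eq:key}. Conclude by
\eqref{eq:telescope} and $R(\alpha)\le L_\alpha(\lambda^\circ)$.
\end{proof}

\subsection{Asymptotic optimality theorem}

\begin{theorem}[Whittle's conjecture for monotone projects]
\label{the:main}
Under Assumptions~\ref{ass:index} and~\ref{ass:mono}, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item \textup{Asymptotic optimality.}
$\displaystyle\lim_{N\to\infty}\ \max_{0<M<N}\Gap(N,M)=0$.
\item \textup{Exact optimality.} If the kernels are deterministic, then
$\Gap(N,M)=0$ for all $N$ and $M$.
\item \textup{Explicit bound.} Suppose that the biases are Lipschitz and that
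$r(\cdot,0)$ and $r(\cdot,1)$ are both nonincreasing or both nondecreasing.
With $\bar r\triangleq\max_a\osc r(\cdot,a)$, for all $N$ and $M$,
\begin{equation}
\label{eq:explicit}
\Gap(N,M)\le H\sqrt{\frac{3\log N}{2N}}+\frac{H+\bar r}{N}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), it suffices by compactness of $[0,1]$ to consider sequences along
which $N\to\infty$ and $\alpha=M/N$ converges to some $\alpha_\infty$. Let
$\lambda^\circ$ be a clearing price for $\alpha_\infty$. Then $\omega$ and $V$
do not depend on $N$, and
\[
B^\pm\le|\alpha-\alpha_\infty|\,|\Lambda|+2H\eps.
\]
For fixed $\eps$ and $T$, \eqref{eq:key} gives
$\limsup\Gap(N,M)\le\omega(4H\eps+4\eta_T)$. Let $\eps\downarrow0$ and
$T\to\infty$.

For (b), take $\eps=0$ and let $\lambda^\circ$ be a clearing price for
$\alpha$. Then $B^\pm=0$, so $\Gap(N,M)\le\omega(4\eta_T)$ for every $T$.

For (c), by reflection we may suppose that the rewards are nonincreasing. Then
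$\hat\mu_t\preceq\mu_k$ implies $r(\hat\mu_t)\ge r(\mu_k)$, and in all cases
$r(\hat\mu_t)\ge r(\mu_k)-\bar r$. Lemmas~\ref{lem:dom} and~\ref{lem:near}(a)
give, for $t\ge T$,
\begin{equation}
\label{eq:monorew}
\E\,r(\hat\mu_t)\ge R(\alpha)-H\eps-H/T-\bar r\,TNe^{-2N\eps^2}.
\end{equation}
Take $T=N$ and $\eps^2=3\log N/(2N)<1$.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item No price is assumed regular, so exceptional states are covered.
\item The proof does not need $\Phi$ to have a unique fixed point. When it has
one, that point is a uniform global attractor. Indeed, $\Phi$ is weakly
continuous, and its orbits from $\delta_\ell$ and $\delta_u$ are monotone and
enclose all other orbits. Uniqueness holds for finite aperiodic unichain
projects with distinct indices \cite[Lemma~3.1]{ggy23}. For such projects,
monotonicity thus implies the attractor hypothesis of
\cite[Theorem~3.2]{ggy23}.
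\end{enumerate}
\end{remark}

\subsection{Discounted hypotheses suffice for monotone rewards}

In \cite{nm26}, passing from discounted to average threshold-indexability
requires several limit hypotheses. The bound \eqref{eq:explicit} needs none of
them.

\begin{proposition}[Guarantee from discounted threshold-indexability]
\label{pro:disc}
Suppose that Assumption~\ref{ass:mono} holds and that the rewards are monotone
as in Theorem~\ref{the:main}\textup{(c)}. In place of
Assumption~\ref{ass:index}, suppose that the project is threshold-indexable for
each discount factor $\beta\in(0,1)$. Suppose also that its optimal discounted
value functions, at all prices and discount factors, are
$H/(u-\ell)$-Lipschitz. Then activating the $M$ highest states satisfies
\eqref{eq:explicit}, and has zero gap if the kernels are deterministic.
\end{proposition}

\begin{proof}
Fix $z\in\X$. Let $\lambda_\beta$ be its discounted index, and let $V_\beta$ be
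the optimal value function at that price. Indifference at $z$ gives
$|\lambda_\beta|\le|r(z,1)-r(z,0)|+H$, so $(1-\beta)V_\beta$ is bounded.

By the Arzel\`a--Ascoli theorem, along some sequence $\beta\uparrow1$ we have
$\lambda_\beta\to\lambda$, $(1-\beta)V_\beta(\ell)\to\rho$, and
$V_\beta-V_\beta(\ell)\to h$ uniformly. The pair $(\rho,h)$ solves
\eqref{eq:acoe} at $\lambda$, and $h$ is $H/(u-\ell)$-Lipschitz. Its action
difference is nonpositive for $x\le z$ and nonnegative for $x\ge z$. The same
argument at a fixed price solves \eqref{eq:acoe} for every $\lambda$, so $R$ is
defined and is an upper bound.

The proofs of Lemma~\ref{lem:near}(a) and \eqref{eq:monorew} use only these
facts. For deterministic kernels, \eqref{eq:monorew} holds with $\eps=0$ and
without its last term, and we let $T\to\infty$.
\end{proof}

\section{Frontier curvature and the size of the gap}
\label{s:curv}

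\subsection{Two-sided bounds}

The estimate in Lemma~\ref{lem:near}(b) involves only differences of biases. It
improves when, for some constant $K>0$,
\begin{equation}
\label{eq:K}
\osc(h_\lambda-h_{\lambda'})\le K|\lambda-\lambda'|,
\qquad\lambda,\lambda'\in\Lambda.
\end{equation}

\begin{remark}[Checking \eqref{eq:K}]
\label{re:K}
Suppose that $\X$ is finite and the threshold policies are unichain. On each
closed interval between consecutive index values, $h_\lambda$ solves the
Poisson equation of one threshold policy. Hence $h_\lambda-h_\lambda(\ell)$ is
continuous and piecewise affine in $\lambda$. So \eqref{eq:K} holds and the
biases are Lipschitz. Section~\ref{ss:mixture} gives real-state examples.
\end{remark}

For the lower bound we use two conditions on a price interval
$U\subseteq\Lambda$, with constants $g>0$ and $0<p\le1/2$:
\begin{align}
v_\lambda(x)-v_{\lambda'}(x)&\ge g\,(\lambda'-\lambda),
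&&x\in\X,\quad\lambda<\lambda'\text{ in }U,\label{eq:slope}\\
p\le\kappa_x^a(\{m>\lambda\})&\le1-p,
&&x\in\X,\quad a\in\{0,1\},\quad\lambda\in\operatorname{int}U.\label{eq:noise}
\end{align}
In the setting of Remark~\ref{re:regular}, \eqref{eq:slope} holds if
$g_x(y)\ge g$ whenever $m(y)\in U$. This is a uniform version of condition
(PCLI1) of \cite{nm26}. Condition \eqref{eq:noise} says that one transition can
land on either side of the threshold. Some noise condition is necessary, by
Theorem~\ref{the:main}(b).

\begin{theorem}[Curvature bounds]
\label{the:curv}
Let $\lambda^*$ be a clearing price for $\alpha=M/N$, and let
$V=\max_x|v_{\lambda^*}(x)|$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item \textup{Upper bound.} Suppose that the biases are Lipschitz, that
\eqref{eq:K} holds, and that $\lambda^*$ is regular. For $0<\eps<1$ with
$K\eps\le\min\{\alpha,1-\alpha\}$,
\[
\Gap(N,M)\le\Gamma\,C_\alpha(K\eps)+(4\Gamma H+2VN)\,e^{-N\eps^2}.
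\]
\item \textup{Lower bound.} Suppose that \eqref{eq:slope} and \eqref{eq:noise}
hold, that $Np\ge1$, and that
$\delta\triangleq\frac g4\sqrt{p/N}\le\min\{\alpha,1-\alpha\}$. Suppose also
that $U$ contains $\lambda^*$ and clearing prices for $\alpha-\delta$ and
$\alpha+\delta$. Then every feasible policy satisfies
\[
R(\alpha)-\limsup_{n\to\infty}J_n\ge\tfrac12\,C_\alpha(\delta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Proposition~\ref{pro:key} with $\lambda^\circ=\lambda^*$ and
$\omega(s)=\Gamma s$. By \eqref{eq:K} and \eqref{eq:legendre},
$B^++B^-\le C_\alpha(K\eps)$. Also $\eta_T=H/T$. Take
$T=\lceil e^{N\eps^2}\rceil\le2e^{N\eps^2}$.

For (b), we first show that many projects must be misallocated at each price.
Fix $t\ge1$ and $\lambda\in\operatorname{int}U$, and condition on the history
and actions through period $t-1$. Then $Z=\#\{i:m(X_{i,t})>\lambda\}$ is a sum
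of $N$ independent indicators with means in $[p,1-p]$.

Let $Y=Z-Z'$, where $Z'$ is an independent copy of $Z$. Then
$\sigma^2\triangleq\E Y^2\ge Np\ge1$ and
$\E Y^4\le\sigma^2+3\sigma^4\le4\sigma^4$. H\"older's inequality gives
$\E|Y|\ge\sigma^3/(\E Y^4)^{1/2}\ge\sigma/2$, and $\E|Y|\le2\E|Z-M|$. Exactly
$M$ projects are active in period $t$, so
\begin{equation}
\label{eq:mis}
\E\,\#\bigl\{i:A_{i,t}\ne\mathbf 1_{\{m(X_{i,t})>\lambda\}}\bigr\}
\ge\E|Z-M|\ge\tfrac14\sqrt{Np}.
\end{equation}

Let $d^0(\lambda)$ and $d^1(\lambda)$ be the contributions of passive and
active projects to the average loss in \eqref{eq:telescope}. Then
\begin{equation}
\label{eq:sum}
(d^1+d^0)(\lambda)=L_\alpha(\lambda)-J_n+O(1/n).
\end{equation}
Let $\lambda<\lambda'$ be in $U$. Since $v_{m(x)}(x)=0$, \eqref{eq:slope} gives
\[
v_\lambda(x)^+-v_{\lambda'}(x)^+
\ge g\int_\lambda^{\lambda'}\mathbf 1_{\{m(x)>s\}}\,ds,\qquad
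v_{\lambda'}(x)^--v_\lambda(x)^-
\ge g\int_\lambda^{\lambda'}\mathbf 1_{\{m(x)\le s\}}\,ds.
\]
Apply the first inequality to passive projects and the second to active ones.
By \eqref{eq:mis},
\begin{equation}
\label{eq:diff}
(d^1-d^0)(\lambda')-(d^1-d^0)(\lambda)\ge\delta(\lambda'-\lambda)-O(1/n).
\end{equation}

Let $\lambda_+,\lambda_-\in U$ be clearing prices for $\alpha-\delta$ and
$\alpha+\delta$, respectively. Their minimizing properties give
$\lambda_-\le\lambda^*\le\lambda_+$. Combining \eqref{eq:sum} and
\eqref{eq:diff},
\begin{align*}
2d^0(\lambda^*)\ge2d^0(\lambda^*)-2d^0(\lambda_+)
&\ge L_\alpha(\lambda^*)-L_\alpha(\lambda_+)
+\delta(\lambda_+-\lambda^*)-O(1/n),\\
2d^1(\lambda^*)\ge2d^1(\lambda^*)-2d^1(\lambda_-)
&\ge L_\alpha(\lambda^*)-L_\alpha(\lambda_-)
-\delta(\lambda_--\lambda^*)-O(1/n).
\end{align*}
The prices $\lambda_\pm$ attain the suprema in \eqref{eq:legendre}. Adding the
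two lines and using \eqref{eq:sum} at $\lambda^*$ gives
$2(R(\alpha)-J_n)\ge C_\alpha(\delta)-O(1/n)$.
\end{proof}

\subsection{Convergence rates}

\begin{corollary}[Rates from the shape of the frontier]
\label{cor:rates}
Fix a rational $\alpha\in(0,1)$, let $N\to\infty$ with $M=\alpha N$ an integer,
and assume the hypotheses of Theorem~\ref{the:curv}\textup{(a)}.
\begin{enumerate}
\item If $R$ is affine near $\alpha$, then $\Gap(N,M)=O(e^{-cN})$ for some
$c>0$.
\item If $C_\alpha(\delta)=O(\delta^\gamma)$, then
$\Gap(N,M)=O((\log N/N)^{\gamma/2})$. One may always take $\gamma=1$, and
$\gamma=2$ if $R$ is twice differentiable at $\alpha$.
\item Suppose that $C_\alpha(\delta)\ge c\,\delta^\gamma$ for some $c>0$ and
all small $\delta$. If \eqref{eq:slope} and \eqref{eq:noise} hold on a
neighborhood in $\Lambda$ of the set of clearing prices, then every policy
falls short of $R(\alpha)$ by $\Omega(N^{-\gamma/2})$.
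\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take a small fixed $\eps$. For (ii), take
$\eps^2=(1+\gamma/2)\log N/N$. For (iii), the clearing prices for
$\alpha\pm\delta$ approach the set of clearing prices for $\alpha$ as
$\delta\downarrow0$, so Theorem~\ref{the:curv}(b) applies for large $N$.
\end{proof}

For the finite projects of Remark~\ref{re:K}, $R$ is piecewise affine. Their
gap is therefore exponentially small for all but finitely many budgets.

\section{Heterogeneous birth--death projects}
\label{s:het}

\subsection{Model and assumptions}

Time is now continuous, and exactly $M$ projects are active at each instant.
Project $i$ has states $0,\dots,n_i$, reward rates $r_i(x,a)$, birth rates
$b_i(x,a)$, and death rates $d_i(x,a)$, with $b_i(n_i,a)=d_i(0,a)=0$. Its
generator under action $a$ is $\mathcal A_i^a$. Write
$\nabla f(x)\triangleq f(x)-f(x-1)$.

\begin{assumption}[Downward activation and threshold-indexability]
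\label{ass:het}
For each project $i$:
\begin{enumerate}
\item In every state, $b_i(x,1)\le b_i(x,0)$ and $d_i(x,1)\ge d_i(x,0)$. The
total rate $b_i(x,a)+d_i(x,a)$ is at most $Q$, where $Q>0$.
\item For each $\lambda$, there are $\rho_{i,\lambda}$ and $h_{i,\lambda}$ with
\[
\rho_{i,\lambda}
=\max_a\{r_i(x,a)-\lambda a+\mathcal A_i^ah_{i,\lambda}(x)\},
\qquad0\le x\le n_i.
\]
The active-minus-passive difference $v_{i,\lambda}(x)$ has the sign of
$m_i(x)-\lambda$, where $m_i$ is nondecreasing.
\item Let $\Lambda\triangleq[\min_jm_j(0),\max_jm_j(n_j)]$. The weights
$w_i(x)\triangleq\sup_{\lambda\in\Lambda}|\nabla h_{i,\lambda}(x)|$ satisfy
$\sum_{x=1}^{n_i}w_i(x)\le H$.
\end{enumerate}
\end{assumption}

Reversing the state order covers models in which activation pushes the state up
and low states have priority.

Put $\rho_\lambda\triangleq N^{-1}\sum_i\rho_{i,\lambda}$. Define $L_\alpha$,
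$R$, $C_\alpha$, clearing prices, and $\Gap$ as before, with time integrals in
place of sums. The loss metric is
\[
D_{i,\lambda}(x,a)\triangleq
\rho_{i,\lambda}-r_i(x,a)+\lambda a-\mathcal A_i^ah_{i,\lambda}(x).
\]
Dynkin's formula gives the analogue of \eqref{eq:telescope}.

Fix a strict total order on the pairs $(i,x)$ that is consistent with the
indices $m_i(x)$ and increasing in $x$ within each project. The index policy
activates the $M$ projects whose current pairs are highest. The reflection of
Remark~\ref{re:reflect} reverses this order and preserves
Assumption~\ref{ass:het}.

\subsection{A barrier of independent projects}

Call an upper set $S$ of the order a \emph{cut}. The $S$-policy activates
project $i$ in state $x$ if and only if $(i,x)\in S$, regardless of the budget.
For each cut, there is a price $\lambda\in\Lambda$ such that
$m_i(x)\ge\lambda$ on $S$ and $m_i(x)\le\lambda$ off $S$. The $S$-policy has no
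loss at that price.

\begin{lemma}[Construction of the barrier]
\label{lem:hetbar}
Let $0<\eps\le\alpha$. There is a deterministic, nondecreasing,
right-continuous family of cuts $S_t$ with the following properties. Let
$Y_1,\dots,Y_N$ be independent projects, started at $Y_i(0)=n_i$ and operated
by the $S_t$-policy at time $t$. Let $Z_t$ be the number of them that are
active. Then, for all $t$, $i$, and $x$,
\[
\alpha-\eps-\frac1N<\frac{\E Z_t}{N}\le\alpha-\eps,\qquad
j_i(x,t)\triangleq\frac{d^+}{dt}\,\Pp(Y_i(t)\ge x)\le0.
\]
\end{lemma}

\begin{proof}
Call a cut $S$ \emph{affordable} at time $t$ if
$\sum_i\Pp((i,Y_i(t))\in S)\le N(\alpha-\eps)$. The empty cut is always
affordable, and the full cut never is. Start with the largest affordable cut.
Keep it until a larger cut becomes affordable, switch to the largest affordable
one, and repeat. There are finitely many switches.

Omit the subscript $i$, and let $b(x)$ and $d(x)$ be the rates in use at time
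$t$. For $1\le x\le n$,
\[
j(x,t)=\Pp(Y(t)=x-1)\,b(x-1)-\Pp(Y(t)=x)\,d(x),
\]
and $j(0,t)=j(n+1,t)=0$. Thus $j(\cdot,0)\le0$. Between switches,
\[
\partial_tj(x,t)=b(x-1)\bigl[j(x-1,t)-j(x,t)\bigr]
+d(x)\bigl[j(x+1,t)-j(x,t)\bigr].
\]
This linear system has nonnegative off-diagonal coefficients, so it preserves
$j\le0$. At a switch more states become active, which can only decrease $j$, by
Assumption~\ref{ass:het}(i). Hence $j\le0$ at all times.

It follows that an affordable cut stays affordable, so $S_t$ is always the
largest affordable cut. The next cut contains one more pair and is not
affordable. This gives both bounds on $\E Z_t$.
\end{proof}

\begin{lemma}[Domination by independent projects]
\label{lem:hetdom}
Let $\tau\triangleq\inf\{t:Z_t>M\}$. From any initial state, the process $X$
under the index policy can be coupled with $Y$ so that $X_i(t)\le Y_i(t)$ for
all $i$ and $t<\tau$. Moreover, for $T>0$,
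\[
\Pp(\tau\le T)\le e\,(1+NQT)\,e^{-2N\eps^2}.
\]
\end{lemma}

\begin{proof}
When $X_i\ne Y_i$, let the two copies jump separately. When $X_i=Y_i$, let
births occur jointly at the smaller of the two birth rates, and give the excess
rate to the faster copy alone. Treat deaths likewise. Each of $X$ and $Y$ then
has its prescribed law.

Suppose that $X\le Y$ and $Z_t\le M$. Jumps have size one, so the order can
break only at a coordinate with $X_i=Y_i$. Since $X\le Y$, at most $M$ of the
pairs $(k,X_k)$ lie in $S_t$, and the index policy activates all of these. Thus
$X_i$ is active whenever $X_i=Y_i$ and $Y_i$ is active. By
Assumption~\ref{ass:het}(i), an unmatched birth then belongs to $Y_i$, and an
unmatched death to $X_i$. The order is preserved.

The total jump rate of $Y$ is at most $NQ$. Given the history at time $\tau$,
with probability at least $e^{-1}$ there is no jump of $Y$ during the next
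$1/(NQ)$ time units. On that event $Z$ stays above $M$ for that long, because
$S_t$ is nondecreasing. Therefore
\[
\frac{\Pp(\tau\le T)}{eNQ}\le\int_0^{T+1/(NQ)}\Pp(Z_t>M)\,dt
\le\Bigl(T+\frac1{NQ}\Bigr)e^{-2N\eps^2},
\]
by Hoeffding's inequality and $\E Z_t\le M-N\eps$.
\end{proof}

\subsection{Heterogeneous optimality theorem}

\begin{theorem}[Whittle's conjecture for heterogeneous birth--death projects]
\label{the:het}
Suppose that Assumption~\ref{ass:het} holds. Let $\lambda^*$ be a clearing
price, and choose $g_0,g_1$ so that \eqref{eq:regular} holds at $\lambda^*$ for
every project. Put $\Gamma=g_1/g_0$ and $V=\max_{i,x}|v_{i,\lambda^*}(x)|$. For
$\eps>0$ with $\eps+1/N\le\min\{\alpha,1-\alpha\}$,
\begin{equation}
\label{eq:het}
\Gap(N,M)\le\Gamma\,C_\alpha(\eps+1/N)+(4\Gamma HQ+6VN)\,e^{-N\eps^2}.
\end{equation}
In particular, $\Gap(N,M)=O(\sqrt{\log N/N})$ along any sequence of systems for
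which $\Gamma$, $H$, $Q$, $V$, and $|\Lambda|$ are bounded and $\alpha$ is
bounded away from $0$ and $1$.
\end{theorem}

\begin{proof}
Fix $T>0$. Since $j_i\le0$, we have $\int_0^T|j_i(x,t)|\,dt\le1$. Hence there
is $s\in[0,T]$ with
\begin{equation}
\label{eq:slow}
\frac1N\sum_i\sum_{x=1}^{n_i}w_i(x)\,|j_i(x,s)|\le\frac HT.
\end{equation}
Let $\lambda\in\Lambda$ be a price associated with the cut $S_s$. Let $I$ be
the random set of projects that are passive in the system $Y$ at time $s$, and
put
\[
P\triangleq\frac1N\,\E\sum_{i\in I}v_{i,\lambda^*}(Y_i(s))^+.
\]
Let $E^\pm$ be the two quantities in \eqref{eq:legendre} with
$\delta=\eps+1/N$. We claim that
\begin{equation}
\label{eq:P}
P\le E^++2H/T.
\end{equation}

If $\lambda\le\lambda^*$, then $P=0$. Suppose that $\lambda>\lambda^*$. The
system $Y$ has no loss at price $\lambda$ at time $s$. So $P$ is at most the
expected average of $D_{i,\lambda^*}-D_{i,\lambda}$ over its projects. For any
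function $f$, the expected generator term of project $i$ at time $s$ equals
$\sum_xj_i(x,s)\nabla f(x)$. Consequently,
\[
P\le L_\alpha(\lambda^*)-L_\alpha(\lambda)
+(\lambda-\lambda^*)\Bigl(\alpha-\frac{\E Z_s}{N}\Bigr)
-\frac1N\sum_{i,x}j_i(x,s)\,\nabla(h_{i,\lambda^*}-h_{i,\lambda})(x).
\]
Lemma~\ref{lem:hetbar} and \eqref{eq:slow} now give \eqref{eq:P}.

Let $I'$ be the set of projects that are passive in the system $X$ at time $s$.
It consists of $N-M$ projects of lowest index. On the event $\tau>s$, we have
$|I|\ge N-M$ and $X(s)\le Y(s)$. Hence
\begin{align*}
\sum_{i\in I'}v_{i,\lambda^*}(X_i(s))^+
&\le g_1\sum_{i\in I'}\bigl(m_i(X_i(s))-\lambda^*\bigr)^+
\le g_1\sum_{i\in I}\bigl(m_i(X_i(s))-\lambda^*\bigr)^+\\
&\le g_1\sum_{i\in I}\bigl(m_i(Y_i(s))-\lambda^*\bigr)^+
\le\Gamma\sum_{i\in I}v_{i,\lambda^*}(Y_i(s))^+.
\end{align*}
The expected passive loss per project at time $s$ is therefore at most
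\[
\Gamma(E^++2H/T)+(1-\alpha)Ve\,(1+NQT)\,e^{-2N\eps^2}.
\]
The time $s$ does not depend on the initial state. By the Markov property, the
same bound holds at every time $t\ge T$.

Reflection gives the corresponding bound on the active loss, with $E^-$ and
$\alpha$ in place of $E^+$ and $1-\alpha$. Adding the two bounds,
\[
\Gap(N,M)\le\Gamma\bigl(C_\alpha(\eps+1/N)+4H/T\bigr)
+Ve\,(1+NQT)\,e^{-2N\eps^2}.
\]
Taking $T=e^{N\eps^2}/Q$ gives \eqref{eq:het}. For the last assertion, take
$\eps^2=2\log N/N$ and use $C_\alpha(\delta)\le|\Lambda|\delta$.
\end{proof}

\begin{remark}[Finitely many project types]
Suppose that the projects belong to finitely many types satisfying
Assumption~\ref{ass:het}(i) and (ii), with unichain threshold policies. As in
Remark~\ref{re:K}, $\nabla h_{i,\lambda}$ and $v_{i,\lambda}$ are continuous
and piecewise affine in $\lambda$. Together with the sign condition, this
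bounds all the constants uniformly in $N$, the type proportions, and
$\lambda^*$. For fixed proportions $R$ is piecewise affine, so \eqref{eq:het}
gives an exponentially small gap for all but finitely many budgets.
\end{remark}

\section{Application examples}
\label{s:ex}

\subsection{Web crawling and noisy-channel transmission}

In the crawling model of \cite{ab18}, $r(x,a)=xa$ and
$\X=[(1-\theta)b,\,b]$, where $0<\theta<1$ and $b>0$. Activation resets the
state to $\ell$, and passivity moves $x$ to $\ell+\theta x$.

In the channel model of \cite{lz10}, $r(x,a)=xa$ and $\X=[0,1]$, with
parameters $p,q>0$ and $p+q<1$. The kernels are
$\kappa^0_x=\delta_{q+(1-p-q)x}$ and $\kappa^1_x=x\delta_{1-p}+(1-x)\delta_q$.

Both models have monotone kernels and are threshold-indexable at every discount
factor \cite[\S12]{nm20}. Their discounted value functions are Lipschitz, with
constants $1$ and $1/(p+q)$, respectively \cite[\S5]{nm26}. For identical
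projects, Proposition~\ref{pro:disc} gives zero gap in the first model and
\[
\Gap(N,M)\le\frac1{p+q}\Bigl(\sqrt{\frac{3\log N}{2N}}+\frac2N\Bigr)
\]
in the second. For identical channels the policy is already known to be optimal
\cite{al09}, so this inequality measures the tightness of the relaxation.

\subsection{Scalar Kalman-filter projects}

The Kalman-filter model of \cite[\S5.3]{nm26} has state space $[0,\infty)$,
cost $x$, and deterministic updates
\[
\phi_0(x)=x+1,\qquad\phi_1(x)=\frac{x+1}{\theta(x+1)+1},\qquad\theta>0.
\]
Its average-criterion indexability is left conditional there. We use only the
theorem of Dance and Silander \cite{ds19} that, for every $\beta\in(0,1)$, the
discounted project is indexable with a nondecreasing index $m_\beta$. The state
space is not compact, but the barrier argument adapts. For earlier work on
greedy scheduling in this model, see \cite{lm06}.

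\begin{proposition}
For identical Kalman-filter projects, any $0<M<N$, and any initial state,
observing the $M$ largest variances minimizes the upper limit of the expected
average cost.
\end{proposition}

\begin{proof}
On increasingly sorted state vectors, the policy acts by a continuous
order-preserving map $\Phi$. Let $y=(c+1,\dots,c+N)$, where $c$ exceeds
$1/\theta$ and all the initial states. Since $\phi_1<1/\theta$ and $M\ge1$, we
have $\Phi y\le y$. So $\Phi^ty$ decreases to a fixed point $y^*$, and the
average cost of the policy is at most $\sum_iy_i^*$.

Started from $y^*$, the policy rests only states at most $z=y^*_{N-M}$ and
activates only states at least $z$. Each project visits finitely many states and
uses only actions that are optimal at the price $m_\beta(z)$. It is therefore
operated optimally at that price. All feasible policies pay the same total
discounted charge. Hence the policy minimizes the discounted cost from $y^*$
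for every $\beta$. Upper Abel limits do not exceed upper Ces\`aro limits, so
every policy started from $y^*$ has average cost at least $\sum_iy_i^*$.

Finally, consider a policy with finite average cost from another initial state.
It almost surely observes every project infinitely often. The map $\phi_0$ is
an isometry, and $\phi_1$ is $(1+\theta)^{-2}$-Lipschitz. Replaying the same
actions from $y^*$ thus changes the states by bounded amounts that tend to
zero. The average cost is unchanged, so it is at least $\sum_iy_i^*$.
\end{proof}

\subsection{A family of noisy real-state projects}
\label{ss:mixture}

Let $\X=[0,1]$, and let $\nu_0\preceq\nu_1$ be mutually absolutely continuous
laws with full support. Put $\theta\triangleq\sup_B|\nu_1(B)-\nu_0(B)|<1$ and
\[
\kappa_x^a=(1-\pi_a(x))\,\nu_0+\pi_a(x)\,\nu_1,\qquad0\le\pi_0\le\pi_1\le1.
\]
Suppose that $\pi_a$ and $r(\cdot,a)$ are Lipschitz, that $\pi_0$,
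$\pi_1-\pi_0$, and $r(\cdot,0)$ are nondecreasing, and that
$r(\cdot,1)-r(\cdot,0)$ is strictly increasing. The functions $\pi_a$ may be
arbitrarily steep.

For $y\ge0$, let $h_{\lambda,y}(x)=\max_a\{r(x,a)-\lambda a+\pi_a(x)y\}$. The
map $y\mapsto(\nu_1-\nu_0)(h_{\lambda,y})$ is a $\theta$-contraction of
$[0,\infty)$. Its fixed point $y_\lambda$ gives a solution
$h_\lambda=h_{\lambda,y_\lambda}$, $\rho_\lambda=\nu_0(h_\lambda)$ of
\eqref{eq:acoe}, for which $v_\lambda$ is strictly increasing in $x$.

For $\lambda<\lambda'$, the function $h_{\lambda,y}-h_{\lambda',y}$ is
nondecreasing in $x$, with values in $[0,\lambda'-\lambda]$. Hence
$0\le y_\lambda-y_{\lambda'}\le\theta(\lambda'-\lambda)/(1-\theta)$, and
\[
\lambda'-\lambda\le v_\lambda-v_{\lambda'}\le\frac{\lambda'-\lambda}{1-\theta},
\qquad0\le h_\lambda-h_{\lambda'}\le\frac{\lambda'-\lambda}{1-\theta}.
\]
The project is thus threshold-indexable, and Theorem~\ref{the:curv}(a) applies
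with $\Gamma=K=1/(1-\theta)$. Conditions \eqref{eq:slope} and \eqref{eq:noise}
hold, with $g=1$, on every compact interval in the interior of $\Lambda$.

In the special case $\pi_a\equiv0$ and $r(x,a)=xa$, the frontier is
$R(\alpha)=\int_{1-\alpha}^1q_{\nu_0}(s)\,ds$. So every exponent $\gamma>1$ in
Corollary~\ref{cor:rates} occurs.

\subsection{Heterogeneous Ehrenfest projects}

Whittle's Ehrenfest project \cite{whit88} has states $0,\dots,n$ and parameters
$b,c,d>0$. When active, it earns $cx$ and moves down at rate $d\,x$. When
passive, it earns nothing and moves up at rate $b(n-x)$. Thus
Assumption~\ref{ass:het}(i) holds. We verify threshold-indexability directly.

For $0\le k\le n+1$, the policy that is active in the states $x\ge k$ has
resource and reward rates
\[
G_k=\frac{b(n+1-k)}{b(n+1-k)+dk},\qquad F_k=ckG_k.
\]
The rates $G_k$ decrease strictly in $k$, and the points $(G_k,F_k)$ lie on the
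strictly concave curve $F=c(n+1)\,bG(1-G)/(b(1-G)+dG)$. Hence
$m(x)\triangleq(F_x-F_{x+1})/(G_x-G_{x+1})$ is strictly increasing.

Let $k$ maximize $F_k-\lambda G_k$, and let $\rho_\lambda$ be the maximum. For
$1\le x\le n$, define
\[
\nabla h_\lambda(x)=\frac{\rho_\lambda}{b(n+1-x)}\quad(x\le k),\qquad
\nabla h_\lambda(x)=\frac{cx-\lambda-\rho_\lambda}{d\,x}\quad(x\ge k).
\]
The two formulas agree at $x=k$. Substitution shows that $h_\lambda$ solves the
Poisson equation of policy $k$, and that
\[
v_\lambda(x)=\frac{F_x-\lambda G_x-\rho_\lambda}{G_x}\quad(x<k),\qquad
v_\lambda(x)=\frac{\rho_\lambda-F_{x+1}+\lambda G_{x+1}}{1-G_{x+1}}
\quad(x\ge k).
\]
As a function of $\lambda$, $v_\lambda(x)$ is continuous and piecewise affine,
has strictly negative slopes, and vanishes at $m(x)$. This gives
Assumption~\ref{ass:het}(ii).

Let the $n_i$ be bounded, and let the parameters $(b_i,c_i,d_i)$ be arbitrary
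points of a fixed compact subset of $(0,\infty)^3$. The formulas above then
bound all the constants in Theorem~\ref{the:het}. For budgets bounded away from
$0$ and $1$, the index policy has gap $O(\sqrt{\log N/N})$.

\subsection{Failure for two classes with jumps}
\label{ss:counter}

Take crawling projects with $\theta=1/2$. A project of age $j$, last activated
$j$ periods ago, is in state $x_j=b(1-2^{-j})$. Its index is
$(j+1)x_j-jx_{j+1}$ \cite[\S5.1]{nm26}.

Consider $2n$ projects with $b=3$ and $3n$ projects with $b=2$, and let $M=2n$.
The indices of the first class at ages $1,2$ are $\frac34,\frac32$. Those of
the second class at ages $1,\dots,4$ are $\frac12,1,\frac{11}8,\frac{13}8$.

Start the first class at age $1$. Start the second class with $2n$ projects of
age $2$ and $n$ of age $4$. The index policy activates the projects of age $4$
and half of those of age $2$. In the next period it activates the whole first
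class. The initial configuration then recurs.

An alternative policy activates $n$ projects of each class per period, in
cyclic order. It earns the same from the first class. From the second class it
earns $n(2x_3-x_2-x_4)=n/8$ more every two periods. The index policy therefore
loses at least $1/80$ per project and period, for every $n$.

\section{Conclusions}

For identical projects with monotone kernels, a proof of threshold-indexability
is also a proof of Whittle's conjecture. Any PCL verification for such a model,
with equicontinuous biases, thus carries a performance guarantee, including at
exceptional states. The same holds for heterogeneous birth--death projects in
which activation pushes the state down, under uniform bounds on their metrics.
At regular prices, and under \eqref{eq:K} in discrete time, the gap is
controlled by the curvature of the resource--reward frontier.

Three questions are left open. One is whether the logarithm in the upper bounds
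can be removed without a mixing hypothesis. Another is whether
Theorem~\ref{the:het} survives when activation pushes some projects toward
higher priority. The third is its extension to one-dimensional diffusions and
unbounded state spaces.

\end{document}
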